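# Exact Contraction Coefficients for α-Divergences and a Sharp Comparison Between Different α

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $-1\le\alpha\le2$, the contraction coefficient of a channel for the $\alpha$-divergence is known to equal its Kullback–Leibler coefficient $\eta_{\rm KL}$. In this paper, we determine the coefficient for all other $\alpha$. For $\alpha\ge2$, we show that a nonnegative concave bound on the output divergence in terms of the input divergence holds for all inputs once it holds for a point mass against a two-point measure. This gives a formula with one real parameter for each pair of input letters, and duality covers $\alpha\le-1$. We also show that the coefficient is nondecreasing in $|\alpha-\frac12|$, and that for every channel and every real $\alpha$ it lies between $\eta_{\rm KL}$ and $C_*\eta_{\rm KL}$. The best constant $C_*$ is given explicitly, and $1.315<C_*<1.322$.

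## I. Introduction

The $\alpha$-divergences form a family of $f$-divergences [2] that contains the Kullback–Leibler divergence, the squared Hellinger distance and the $\chi^2$-divergence. None of them increases when both arguments pass through a channel $K$. The largest ratio of output to input divergence is the contraction coefficient $\eta_\alpha(K)$. Such coefficients are basic tools for mixing times, privacy and impossibility results in statistics [3].

Nishiyama [1] found differential and integral relations that link the orders $\alpha$ and $\alpha+1$ along the segment joining two probability measures. He used the integral relations to carry moment bounds from one order to another. A channel maps segments to segments, so the relations hold both at its input and at its output. In this paper, we ask what they imply for $\eta_\alpha(K)$ as a function of $\alpha$. For $\alpha=1$, the integral relation was already applied to contraction coefficients in [5].

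For $-1\le\alpha\le2$, the generator is operator convex, and $\eta_\alpha=\eta_{\rm KL}$ by the theorem of Choi, Ruskai and Seneta [4]. For the other orders, the general bounds place $\eta_\alpha$ between $\eta_{\rm KL}$ and the Dobrushin coefficient [3], [6], which can be as large as $\sqrt{\eta_{\rm KL}}$. Ordentlich and Polyanskiy [7] showed that two-point inputs suffice for every $f$-divergence. Grosse et al. [8] gave bounds for $\alpha>1$ and restricted inputs.

The closest work is that of Vandenbroucque, Esposito and Gastpar [9] on the contraction coefficients of the Rényi divergences for finite channels. They proved monotonicity in the order, and showed that one input may be taken to be a point mass when $\alpha\ge2$. Those coefficients differ from $\eta_\alpha$. For example, they can equal $1$ for all $\alpha>1$ while $\eta_{\rm KL}$ is arbitrarily small [9, Remark 5].

We prove a point-mass reduction for $\alpha\ge2$ that applies to every nonnegative concave bound and to arbitrary alphabets. It contains the reduction in [9] and gives an exact formula for $\eta_\alpha$. The proof reads the two differential relations of [1] as the stationarity conditions of the extremal problem. From the formula, we obtain the best constant in $\eta_\alpha\le C\eta_{\rm KL}$ for each $\alpha$, and we show that it stays below $1.322$ as $|\alpha|\to\infty$. We are not aware of an earlier bound of this form outside $[-1,2]$.

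Section II gives the definitions, Section III states the main results, and Section IV proves them. Section V concludes, and four lemmas are proved in the Appendices.

## II. Preliminaries

**Definition 1.** For $\alpha\in\mathbb R$, let $f_\alpha$ be the function on $(0,\infty)$ with $f_\alpha''(w)=w^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Thus
$$f_\alpha(w)=\frac{w^\alpha-1-\alpha(w-1)}{\alpha(\alpha-1)},\qquad \alpha\ne0,1 .$$
For probability measures $P,Q$ with densities $p,q$ with respect to $\mu$, the *$\alpha$-divergence* is
$$D^{(\alpha)}(P\|Q):=\int q\,f_\alpha(p/q)\,d\mu .$$
Here $f(0):=f(0+)$, $0f(0/0):=0$, and $0f(a/0):=a\lim_{w\to\infty}f(w)/w$ for $a>0$.

The Kullback–Leibler divergence is $D^{(1)}$, and the $\chi^2$-divergence is $2D^{(2)}$. Each $D^{(\alpha)}$ is jointly convex, satisfies the data processing inequality, and is the supremum of its values on finite partitions [2].

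**Duality:**
$$D^{(\alpha)}(P\|Q)=D^{(1-\alpha)}(Q\|P).\tag{1}$$

**Definition 2.** The *binary $\alpha$-divergence* $d^{(\alpha)}(p\|q)$ is the $\alpha$-divergence from $(1-p,p)$ to $(1-q,q)$. For $\alpha>0$, let $b_\alpha(t):=d^{(\alpha)}(0\|t)$. This is an increasing function, and for $\alpha\neq1$,
$$b_\alpha(t)=\frac{(1-t)^{1-\alpha}-1}{\alpha(\alpha-1)} .$$

**Definition 3.** A *channel* is a Markov kernel $K=(K_x)_{x\in\mathcal X}$ from $\mathcal X$ to a measurable space $\mathcal Y$. We assume that $\mathcal X$ has at least two points and that its singletons are measurable. The channel is *finite* if $\mathcal X$ and $\mathcal Y$ are finite. Writing $PK:=\int K_x\,P(dx)$, its *contraction coefficients* are
$$\eta_\alpha(K):=\sup_{0<D^{(\alpha)}(P\|Q)<\infty}\frac{D^{(\alpha)}(PK\|QK)}{D^{(\alpha)}(P\|Q)},\qquad \eta_{\rm KL}:=\eta_1 .$$

**Definition 4.** For $\alpha>0$, $x\ne x'$ and $0<t<1$, let
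$$\rho^{(\alpha)}_{x,x'}(t):=\frac{D^{(\alpha)}\big(K_x\,\|\,(1-t)K_x+tK_{x'}\big)}{b_\alpha(t)} .$$
This is the ratio in Definition 3 for $P=\delta_x$ and $Q=(1-t)\delta_x+t\delta_{x'}$.

**Definition 5.** For finite channels with the same input alphabet, we write $K\succeq_\alpha K'$ if $D^{(\alpha)}(PK\|QK)\ge D^{(\alpha)}(PK'\|QK')$ for all $P,Q$.

For $\alpha\in[-1,2]$, all these orders coincide with the less noisy order [10, Theorem 12].

## III. Main results

**Theorem 1.**

(a) *Let $\alpha\ge2$, let $K$ be a channel, and let $\Phi:[0,\infty)\to[0,\infty)$ be concave. Suppose that*
$$D^{(\alpha)}\big(K_x\,\|\,(1-t)K_x+tK_{x'}\big)\le\Phi\big(b_\alpha(t)\big)\tag{2}$$
*for all $x\neq x'$ and $0<t<1$. Then, for all $P,Q$ with $D^{(\alpha)}(P\|Q)<\infty$,*
$$D^{(\alpha)}(PK\|QK)\le\Phi\big(D^{(\alpha)}(P\|Q)\big).\tag{3}$$

(b) *For every $\alpha\in(0,2)$, this implication fails, even for a binary symmetric channel and a linear $\Phi$.*

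*Proof.* See Section IV. ∎

**Corollary 1.** *For every channel $K$ and every $\alpha\ge2$,*
$$\eta_\alpha(K)=\eta_{1-\alpha}(K)=\sup_{x\ne x'}\ \sup_{0<t<1}\ \rho^{(\alpha)}_{x,x'}(t).\tag{4}$$

*Proof.* The first equality follows from (1). Each $\rho^{(\alpha)}_{x,x'}(t)$ is at most $\eta_\alpha(K)$. For the converse, apply Theorem 1(a) with $\Phi(z)=\lambda z$, where $\lambda$ is the right side of (4). ∎

For $\alpha=2$ and densities $k_x$, we have
$$\rho^{(2)}_{x,x'}(t)=t(1-t)\int\frac{(k_x-k_{x'})^2}{(1-t)k_x+tk_{x'}}\,d\mu,\tag{5}$$
so (4) extends the known formula in terms of Le Cam divergences [3], [7]. The choice
$$\Phi(z)=\frac{(1+\alpha(\alpha-1)z)^\lambda-1}{\alpha(\alpha-1)},\qquad 0\le\lambda\le1,$$
gives the point-mass reduction for Rényi divergences of finite order in [9, Theorem 6].

For Rényi divergences, a reduction to the boundary of the simplex holds even when $Q$ is fixed [9, Theorem 4]. This is false for $\alpha$-divergences. Take $\alpha=4$, $Q=(\frac12,\frac12)$, $P=(\frac{1+u}2,\frac{1-u}2)$, and the binary symmetric channel with crossover probability $\frac{1-r}2$, where $0<r<1$. The ratio of output to input divergence is $r^2(6+r^2u^2)/(6+u^2)$, which is *smallest* at the point masses. The proof of Theorem 1 therefore varies $P$ and $Q$ together.

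**Theorem 2.** *For every channel $K$, the function $\alpha\mapsto\eta_\alpha(K)$ is symmetric about $\frac12$, equal to $\eta_{\rm KL}(K)$ on $[-1,2]$, and nondecreasing on $[2,\infty)$. It is strictly increasing on $[2,\infty)$ if $K$ is finite, has positive entries, and has two different rows.*

*Proof.* See Section IV. ∎

The statement on $[-1,2]$ is the known one [4]. The others lead to a complete comparison of the orders in Definition 5.

**Corollary 2.** *Let $\alpha,\beta\in\mathbb R$. Then $K\succeq_\beta K'$ implies $K\succeq_\alpha K'$ for all finite channels if and only if $\alpha\in[-1,2]$ or $|\alpha-\frac12|\le|\beta-\frac12|$.*

*Proof.* By (1), we may assume $\alpha,\beta\ge\frac12$. If $\alpha<\beta$, the implication follows from Lemma 3 below. If $\alpha,\beta\le2$, the two orders coincide [10].

Now let $\alpha>\max\{2,\beta\}$. Let $K'$ be a binary symmetric channel with crossover probability in $(0,\frac12)$, and let $K$ be the erasure channel with erasure probability $1-\eta_\beta(K')$. The channel $K$ multiplies the divergence of every order by $\eta_\beta(K')$, so $K\succeq_\beta K'$. Since $\eta_\alpha(K')>\eta_\beta(K')$ by Theorem 2, $K\succeq_\alpha K'$ fails. ∎

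The second integral relation in [1, Corollary 1] writes a divergence of order $\alpha<2$ as a positive mixture of divergences of order $\alpha-1$ along a segment. By Corollary 2, no identity of this kind exists for $\alpha>2$.

For $\alpha\ge2$, define
$$C_\alpha:=\sup_{\substack{0<t<1\\ L\ge0,\ L\ne1}}\frac{(1-t+tL)^{1-\alpha}-1+(\alpha-1)t(L-1)}{\big((1-t)^{1-\alpha}-1\big)\,(1-\sqrt L)^2},\tag{6}$$
and let
$$C_*:=\sup_{\substack{u>0\\ L\ge0,\ L\ne1}}\frac{e^{u(1-L)}-1-u(1-L)}{(e^u-1)\,(1-\sqrt L)^2}.\tag{7}$$

**Theorem 3.**

(a) *For $\alpha\ge2$, every channel satisfies $\eta_\alpha(K)\le C_\alpha\,\eta_{\rm KL}(K)$. The constant cannot be lowered, even for channels with two inputs and two outputs.*

(b) *$C_\alpha$ is nondecreasing and tends to $C_*$ as $\alpha\to\infty$, and $1.315<C_*<1.322$.*

(c) *For every channel and every real $\alpha$,*
$$\eta_{\rm KL}(K)\le\eta_\alpha(K)\le C_*\,\eta_{\rm KL}(K),\tag{8}$$
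*and no smaller constant works for all $K$ and $\alpha$.*

*Proof.* See Section IV. ∎

Thus every upper bound on $\eta_{\rm KL}$ transfers to all orders. For example, an $\varepsilon$-locally differentially private channel satisfies $\eta_{\rm KL}\le\tanh^2(\varepsilon/2)$ [11]. Hence $\eta_\alpha\le1.322\tanh^2(\varepsilon/2)$ for every real $\alpha$, whereas the Dobrushin bound gives $\tanh(\varepsilon/2)$.

## IV. Proofs of main results

Given probability measures $R_0,R_1$, we write $R_p:=(1-p)R_0+pR_1$.

### A. Proof of Theorem 1(a)

The first lemma is [1, Theorem 1], written with two parameters.

**Lemma 1.** *Let $R_0,R_1$ be defined on a finite set, let $0<p<q<1$, and let $D_\gamma:=D^{(\gamma)}(R_p\|R_q)$. Then*
$$(q-p)\,\partial_qD_\alpha=(\alpha+1)D_{\alpha+1}-(\alpha-1)D_\alpha,\tag{9}$$
$$(p-q)\,\partial_pD_\alpha=\alpha D_\alpha-(\alpha-2)D_{\alpha-1}.\tag{10}$$

*Proof.* Let $w=R_p/R_q$. Since $(q-p)(R_1-R_0)=R_q-R_p$, the left sides are the $R_q$-expectations of $(1-w)(f_\alpha-wf_\alpha')$ and $(w-1)f_\alpha'$. These functions equal $(\alpha+1)f_{\alpha+1}-(\alpha-1)f_\alpha$ and $\alpha f_\alpha-(\alpha-2)f_{\alpha-1}$, respectively. Indeed, in each identity both sides have a double zero at $1$ and the same second derivative. ∎

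The next lemma supplies an inequality between the three orders that occur in (9) and (10).

**Lemma 2.** *Let $\alpha>2$ and $0<w_0<1<w_1$. There are real numbers $A,B$ such that $h:=Af_{\alpha-1}+Bf_\alpha+f_{\alpha+1}$ vanishes at $w_0$ and $w_1$, satisfies $h\le0$ on $[w_0,w_1]$, and*
$$E:=\frac{\alpha}{\alpha-2}A+B+\frac{\alpha-1}{\alpha+1}>0 .\tag{11}$$

*Proof.* See Appendix A. ∎

We prove Theorem 1(a) in three steps.

*Step 1: Reductions.* We may assume $P\ne Q$. The function $\Phi$ has a supporting line $\lambda z+c$ at $z=D^{(\alpha)}(P\|Q)$, and $\lambda,c\ge0$ because $\Phi\ge0$. It therefore suffices to treat $\Phi(z)=\lambda z+c$. By approximation, we may take $\lambda>0$.

We may also assume that $\mathcal Y$ is finite. Passing to a finite partition of $\mathcal Y$ preserves (2), and the left side of (3) is the supremum over such partitions.

*Step 2: Two-point inputs.* Let $R_0,R_1$ be two rows of $K$, and delete the outputs at which both vanish. By (2),
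$$D^{(\alpha)}(R_0\|R_t)\le\lambda b_\alpha(t)+c,\qquad 0<t<1.\tag{12}$$
We claim that
$$G_\alpha(p,q):=D^{(\alpha)}(R_p\|R_q)-\lambda\, d^{(\alpha)}(p\|q)\le c,\qquad 0\le p<q<1.\tag{13}$$
Up to exchanging the two rows, this covers every pair of distinct inputs on two points with finite divergence.

We may assume that $R_1$ is positive everywhere. Indeed, replacing $R_1$ by $R_{1-\epsilon}$ preserves (12), since $b_\alpha$ is increasing, and (13) then follows by letting $\epsilon\to0$.

Now $D^{(\alpha)}(R_p\|R_q)$ is continuous on the triangle $0\le p\le q\le1$. At the origin, this follows from $D^{(\alpha)}(R_p\|R_q)\le d^{(\alpha)}(p\|q)\le b_\alpha(q)$. Hence $G_\alpha$ is upper semicontinuous on the triangle and attains its maximum.

Suppose that the maximum exceeds $c$. We have $G_\alpha=0$ for $p=q$, $G_\alpha=-\infty$ for $p<q=1$, and $G_\alpha\le c$ for $p=0$. So the maximum is attained at a stationary point with $0<p<q<1$, where $G_\alpha>0$.

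Define $G_{\alpha\pm1}$ as in (13), with the same $\lambda$. Lemma 1 applies to both terms of $G_\alpha$, so at this point
$$(\alpha+1)G_{\alpha+1}=(\alpha-1)G_\alpha,\qquad(\alpha-2)G_{\alpha-1}=\alpha G_\alpha.\tag{14}$$
For $\alpha=2$, the second equation contradicts $G_\alpha>0$.

For $\alpha>2$, apply Lemma 2 with $w_0=p/q$ and $w_1=(1-p)/(1-q)$. The input likelihood ratio takes only the values $w_0$ and $w_1$, where $h$ vanishes. The output likelihood ratio $R_p/R_q$ lies in $[w_0,w_1]$, where $h\le0$. Together with (14), this gives
$$E\,G_\alpha=AG_{\alpha-1}+BG_\alpha+G_{\alpha+1}=\sum_yR_q(y)\,h\!\left(\frac{R_p(y)}{R_q(y)}\right)\le0 .$$
This contradicts $E>0$ and $G_\alpha>0$, and proves (13).

*Step 3: General inputs.* This is the argument of [7], in a form suited to arbitrary $\mathcal X$. Since the divergence is finite, $T:=dP/dQ$ exists. Let $m:=\int(T-1)_+\,dQ=\int(1-T)_+\,dQ>0$. For $T(x)<1<T(x')$, put
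$$Q^{x,x'}:=\frac{(T(x')-1)\,\delta_x+(1-T(x))\,\delta_{x'}}{T(x')-T(x)},\qquad P^{x,x'}:=T\cdot Q^{x,x'} .$$
Both are probability measures. On $\{T<1\}\times\{T>1\}$, define
$$\nu(dx,dx'):=m^{-1}\big(T(x')-T(x)\big)\,Q(dx)\,Q(dx').$$
Then $\int Q^{x,x'}d\nu$ and $\int P^{x,x'}d\nu$ are the restrictions of $Q$ and $P$ to $\{T\ne1\}$. In particular, $\nu$ has mass at most $1$, and
$$\int D^{(\alpha)}(P^{x,x'}\|Q^{x,x'})\,d\nu=D^{(\alpha)}(P\|Q).$$
The measures $P$ and $Q$ agree on $\{T=1\}$. Joint convexity and Step 2 therefore give
$$D^{(\alpha)}(PK\|QK)\le\int D^{(\alpha)}(P^{x,x'}K\|Q^{x,x'}K)\,d\nu\le\lambda D^{(\alpha)}(P\|Q)+c .\qquad∎$$

### B. Proof of Theorem 2

For $\beta=\alpha+1$, the following lemma is the first integral relation in [1, Corollary 1]. The general case comes from Euler's beta integral, as in the classical change of order for generalized Stieltjes transforms [12].

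**Lemma 3.** *Let $-1<\alpha<\beta$, let $S$ have the $\mathrm{Beta}(\alpha+1,\beta-\alpha)$ distribution, and let $Q_s:=(1-s)P+sQ$. Then*
$$D^{(\alpha)}(P\|Q)=\mathbb E\big[S^{-2}D^{(\beta)}(P\|Q_S)\big].\tag{15}$$

*Proof.* See Appendix B. ∎

Symmetry follows from (1). Applying (15) at the input and at the output gives
$$\eta_\alpha(K)\le\eta_\beta(K),\qquad-1<\alpha<\beta .\tag{16}$$

Next, let $R_0=K_x$, $R_1=K_{x'}$ and $0<t<1$. As $p\to t$, the likelihood ratio $dR_p/dR_t$ tends to $1$ uniformly. Since $f_\alpha''(1)=1$, the ratio $D^{(\alpha)}(R_p\|R_t)/d^{(\alpha)}(p\|t)$ has the same limit for every real $\alpha$. For $\alpha=2$, this ratio does not depend on $p$ and equals $\rho^{(2)}_{x,x'}(t)$. By (4), $\eta_2\le\eta_\alpha$ for all $\alpha$. With (16) and symmetry, we conclude that $\eta_\alpha$ is constant on $[-1,2]$.

For the strict inequality, let $0<\alpha<\beta$. Apply (15) to the pair $(R_0,R_t)$ and to the pair $((1,0),(1-t,t))$. This yields
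$$\rho^{(\alpha)}_{x,x'}(t)=\int_0^1\rho^{(\beta)}_{x,x'}(st)\,\nu_t(ds),\tag{17}$$
where $\nu_t$ is the probability measure with density proportional to $s^{\alpha-2}(1-s)^{\beta-\alpha-1}b_\beta(st)$.

Now let $2\le\alpha<\beta$, and let $K$ be finite with positive entries and two different rows. The functions $\rho^{(\alpha)}_{x,x'}$ and $\rho^{(\beta)}_{x,x'}$ are continuous and tend to $0$ at both ends of $(0,1)$. Hence the supremum in (4) is attained at some $(x,x',t)$. At this point, the integrand in (17) is at most $\eta_\beta(K)$, which is positive, and it tends to $0$ as $s\to0$. Therefore $\eta_\alpha(K)<\eta_\beta(K)$. ∎

### C. Proof of Theorem 1(b)

Let $0<\alpha<2$, and take the binary symmetric channel with crossover probability $\frac{1-r}2$, where $0<r<1$. Both orderings of the inputs give the same function $\rho^{(\alpha)}$. By (5),
$$\rho^{(2)}(t)=r^2\,\frac{1-(1-2t)^2}{1-r^2(1-2t)^2},$$
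which is less than $r^2$ except at $t=\frac12$. Thus $\eta_\alpha=\eta_2=r^2$.

By (17) with $\beta=2$, we have $\rho^{(\alpha)}(t)<r^2$ on $(0,1)$. Also, $\rho^{(\alpha)}(t)\to0$ as $t\to0$. If $\alpha\ge1$, then $\rho^{(\alpha)}(t)\to0$ as $t\to1$. If $\alpha<1$, then $\rho^{(\alpha)}$ extends continuously to $t=1$, where (17) still holds and gives a value below $r^2$. In both cases, $\lambda:=\sup_t\rho^{(\alpha)}(t)<\eta_\alpha$. So $\Phi(z)=\lambda z$ satisfies (2) but not (3). ∎

### D. Proof of Theorem 3

**Lemma 4.** *For $\alpha\ge2$, the function $n(w):=(w-1)^2/f_{1-\alpha}(w)$, with $n(1):=2$, is convex on $(0,\infty)$.*

*Proof.* See Appendix C. ∎

**Lemma 5.** $1.315<C_*<1.322$.

*Proof.* See Appendix D. ∎

Let $\alpha\ge2$, and put
$$\psi_{\alpha,t}(L):=\frac{f_{1-\alpha}(1-t+tL)}{b_\alpha(t)},\qquad L\ge0 .$$
The ratio in (6) is $\psi_{\alpha,t}(L)/(1-\sqrt L)^2$. By (1), with the conventions of Definition 1,
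$$\rho^{(\alpha)}_{x,x'}(t)=\int k_x\,\psi_{\alpha,t}(k_{x'}/k_x)\,d\mu .\tag{18}$$

*Step 1: $C_\alpha\le C_*$ and $C_\alpha\to C_*$.* Let $Z$ have the Gamma distribution with shape $\alpha+1$ and scale $1$. For $w>0$, we have $\mathbb E\,e^{Z(1-w)}=w^{-\alpha-1}=f_{1-\alpha}''(w)$. Integrating twice from $w=1$ gives
$$f_{1-\alpha}(w)=\mathbb E\Big[Z^{-2}\big(e^{Z(1-w)}-1-Z(1-w)\big)\Big].$$
Take $w=1-t$ and use $\mathbb EZ^{-1}=1/\alpha$. This gives
$$\mathbb E\big[Z^{-2}(e^{Zt}-1)\big]=f_{1-\alpha}(1-t)+t/\alpha=b_\alpha(t).$$
Now take $w=1-t+tL$, and apply (7) with $u=Zt$ inside the expectation. We obtain
$$f_{1-\alpha}(1-t+tL)\le C_*(1-\sqrt L)^2\,b_\alpha(t).$$
Hence $C_\alpha\le C_*<\infty$. Conversely, for $t=u/\alpha$ the ratio in (6) tends to the ratio in (7) as $\alpha\to\infty$. Hence $C_\alpha\to C_*$.

*Step 2: The upper bound.* Fix $t$, and let
$$N(L):=\frac{(L-1)^2}{\psi_{\alpha,t}(L)}=\frac{b_\alpha(t)}{t^2}\,n(1-t+tL).$$
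This function is convex by Lemma 4. By (6), $C_\alpha N(L)\ge(1+\sqrt L)^2$, and the right side is concave. So an affine function separates them:
$$C_\alpha N(L)\ge a_0+a_1L\ge(1+\sqrt L)^2,\qquad L\ge0 .$$
The second inequality forces $a_0,a_1>1$ and $(a_0-1)(a_1-1)\ge1$. With $\tau:=1/a_0\in(0,1)$, it follows that $a_1\ge1/(1-\tau)$. Therefore
$$\psi_{\alpha,t}(L)\le C_\alpha\,\frac{\tau(1-\tau)(L-1)^2}{1-\tau+\tau L}=C_\alpha\,\psi_{2,\tau}(L).$$
By (18) and Theorem 2,
$$\rho^{(\alpha)}_{x,x'}(t)\le C_\alpha\,\rho^{(2)}_{x,x'}(\tau)\le C_\alpha\,\eta_{\rm KL}(K).$$
Corollary 1 now gives $\eta_\alpha(K)\le C_\alpha\eta_{\rm KL}(K)$.

*Step 3: Sharpness.* Fix $t$ and $L\ne1$. For small $\epsilon>0$, let $K$ have the rows $(1-\epsilon,\epsilon)$ and $(1-\epsilon L,\epsilon L)$. Keeping only the second output in (18) gives $\eta_\alpha(K)\ge\epsilon\,\psi_{\alpha,t}(L)$.

Let $m_\tau:=\epsilon(1-\tau+\tau L)$. The Cauchy–Schwarz inequality gives $1-\tau+\tau L\ge\tau(1-\tau)(1+\sqrt L)^2$. By (4) and (5),
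$$\eta_{\rm KL}(K)=\sup_\tau\frac{\tau(1-\tau)\,\epsilon^2(L-1)^2}{m_\tau(1-m_\tau)}\le\frac{\epsilon\,(1-\sqrt L)^2}{1-\epsilon\max\{1,L\}} .$$
Letting $\epsilon\to0$ and taking the supremum over $t$ and $L$ proves (a).

By (a) and Theorem 2, $C_\alpha$ is nondecreasing. Step 1 and Lemma 5 then give (b). Item (c) follows from (a), (b) and Theorem 2. ∎

## V. Conclusion

In this paper, we used the relations between adjacent orders to compute the contraction coefficients of the $\alpha$-divergences outside $[-1,2]$. For $\alpha\ge2$, the differential relations rule out interior maximizers, so that pairs containing a point mass determine every nonnegative concave bound. The integral relation makes the coefficients monotone in $|\alpha-\frac12|$. The coefficients of a channel over all real orders differ by a factor of at most $C_*$, and this factor is optimal.

Our results concern the supremum over both input measures. The example after Corollary 1 shows that the problem with a fixed reference measure requires a different description of the extremal inputs.

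## Appendix A. Proof of Lemma 2

We count zeros, as is usual for Tchebycheff systems [13]. The two linear equations $h(w_0)=h(w_1)=0$ have a solution $h=Af_{\alpha-1}+Bf_\alpha+Cf_{\alpha+1}$ with $(A,B,C)\ne0$. This function also has a double zero at $1$. By Rolle's theorem,
$$h''(w)=w^{\alpha-3}(A+Bw+Cw^2)$$
vanishes at some $s_0\in(w_0,1)$ and some $s_1\in(1,w_1)$. Thus $C\ne0$, and we normalize $C=1$. Then $A=s_0s_1$ and $B=-(s_0+s_1)$.

The function $h$ is strictly concave on $[s_0,s_1]$ with $h(1)=h'(1)=0$. So $h\le0$ there, and $h(s_0),h(s_1)<0$. It is convex on $(0,s_0]$ and on $[s_1,\infty)$, and it vanishes at $w_0$ and $w_1$. Hence $h\le0$ on $[w_0,w_1]$, and $h(0+)>0$.

Let $\theta:=\frac{\alpha-1}{\alpha+1}$. By Taylor's formula, $h(0+)=\int_0^1wh''(w)\,dw$. Therefore
$$0>-h(0+)=(s_1-1)\int_0^1w^{\alpha-2}(w-s_0)\,dw+\int_0^1w^{\alpha-2}(1-w)(w-s_0)\,dw .$$
The densities on $(0,1)$ proportional to $w^{\alpha-2}$ and $w^{\alpha-2}(1-w)$ have means $\frac{\alpha-1}\alpha>\theta$ and $\theta$, respectively. If $s_0\le\theta$, both integrals would be nonnegative. Hence $s_0>\theta>\frac{\alpha-2}\alpha$. Using $s_1>1$, we obtain
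$$E=s_1\Big(\frac{\alpha s_0}{\alpha-2}-1\Big)-s_0+\theta>\frac{2s_0}{\alpha-2}-\frac2{\alpha+1}>\frac{2}{\alpha+1}\Big(\frac{\alpha-1}{\alpha-2}-1\Big)>0 .\qquad∎$$

## Appendix B. Proof of Lemma 3

Euler's beta integral gives
$$\mathbb E\,(1-S+Sw)^{-\beta-1}=w^{-\alpha-1},\qquad w>0 .$$
Integrating twice from $w=1$, we obtain
$$f_{1-\alpha}(w)=\mathbb E\big[S^{-2}f_{1-\beta}(1-S+Sw)\big].$$
By monotone convergence, this identity extends to $w=0$. After division by $w-1$, it also extends to $w=\infty$. Put $w=q/p$, multiply by $p$, and integrate. Tonelli's theorem and (1) give (15). ∎

## Appendix C. Proof of Lemma 4

For $\alpha=2$, we have $n(w)=2w$. Let $\alpha>2$ and $g:=f_{1-\alpha}$. The function $n$ is positive and analytic on $(0,\infty)$.

Suppose that $n''(w_*)=0$, and let $l(w)=l_0+l_1w$ be the tangent to $n$ at $w_*$. Then
$$U(w):=(w-1)^2-l(w)g(w)=g(w)\big(n(w)-l(w)\big)$$
has at least five zeros counted with multiplicity: two from $g$ and three from $n-l$. By Rolle's theorem, $U'''$ has at least two. However,
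$$U'''(w)=w^{-\alpha-2}\big((\alpha+1)l_0+(\alpha-2)l_1w\big),$$
and $(l_0,l_1)\ne0$ because $l(w_*)>0$. This is a contradiction, so $n''$ has constant sign.

As $w\to0$, we have $n(w)\sim\alpha(\alpha-1)w^{\alpha-1}$, so $n(w)/w\to0$. A positive concave function on $(0,\infty)$ cannot have this property. Hence $n$ is convex. ∎

## Appendix D. Proof of Lemma 5

At $u=2.4$ and $L=0.36$, the ratio in (7) equals $1.3156\ldots$, which gives the lower bound.

For the upper bound, let $\varphi(z):=(e^z-1-z)/z^2=\int_0^1(1-s)e^{sz}\,ds$. Put $\ell:=\sqrt L$ and $z:=u(1-\ell^2)$. The ratio in (7) is
$$F(u,\ell)=\frac{u^2(1+\ell)^2\varphi(z)}{e^u-1},$$
which is smooth also at $\ell=1$. We bound it in three regions.

- For $\ell<0.1$, we have $e^z-1-z\le e^u-1$, so $F\le(1-\ell)^{-2}<1.3$.
- For $\ell>10$, we have $e^z-1-z\le-z$ and $u\le e^u-1$, so $F\le\frac{\ell+1}{\ell-1}<1.3$.
- For $0.1\le\ell\le10$, we have $\varphi(z)\le\frac12e^{0.99u}$, so $F\to0$ uniformly as $u\to0$ or $u\to\infty$.

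Hence $C_*$ is attained at a stationary point with $u,\ell>0$.

Let $\kappa:=u/(1-e^{-u})$. The equations $\partial_u\log F=0$ and $\partial_\ell\log F=0$ give, respectively,
$$\frac{z\varphi'(z)}{\varphi(z)}=\kappa-2,\qquad\frac{z\varphi'(z)}{\varphi(z)}=\frac1\ell-1 .$$
Thus $\kappa=1+1/\ell$. The identity $z\varphi'+2\varphi=z\varphi+1$ also gives
$$\frac1{\varphi(z)}=\kappa-z=\frac u{e^u-1}+u\ell^2 .$$
Substituting these into $F$, we obtain at the maximizer
$$C_*=\frac{u(1+\ell)^2}{1+(e^u-1)\ell^2}=\frac{u\kappa^2}{(\kappa-1)^2+e^u-1}=\frac{u^3}{\Delta(u)},$$
where
$$\Delta(u):=e^u+(1+2u)e^{-u}+u^2-2u-2 .$$

It remains to bound $J(u):=\Delta(u)/u^3$ from below. We have $\Delta(0)=\Delta'(0)=\Delta''(0)=0$, and for $u\ge0$,
$$\Delta^{(5)}(u)=e^u+9e^{-u}-2ue^{-u}\ge6-2/e>5 .$$
Taylor's formula gives $J(u)=\frac12\int_0^1(1-s)^2\Delta'''(su)\,ds$, so
$$J''(u)=\frac12\int_0^1s^2(1-s)^2\Delta^{(5)}(su)\,ds>\frac1{12}.$$
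Moreover,
$$J(2)=\frac{e^2+5e^{-2}-2}8>0.7582,\qquad|J'(2)|=\frac{e^2+21e^{-2}-10}{16}<0.0145 .$$
Therefore $J(u)\ge J(2)-6J'(2)^2>0.7569$ for all $u>0$, and $C_*<1/0.7569<1.322$. ∎
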